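# Source Separation With Side Information Without Generic Subspaces: The Order of the Worst-Case Error Floor for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two independent Gaussian mixture sources in $\mathbb R^n$, each with side information, are known to be separable from $m>r$ random measurements of their sum in the low-noise limit if three conditions hold. Every pair of innovation subspaces, one from each source, has total dimension at most $r$; every such pair intersects trivially; and the subspaces are generic. We determine, up to absolute constants, how much of this guarantee survives without the third condition.

For zero-mean components, the limiting minimum mean-squared error (MMSE) is at most $18\sum_k\lambda_k\min\{1,r/k\}$. Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the average source covariance left unexplained by the side information. The bound involves neither the number of components nor any angle between subspaces. For $2\le r<n$ and every positive definite bound on that covariance, we construct a model whose error matches it up to a constant factor. For covariance at most the identity, the worst-case floor is thus $\Theta(r\log(en/r))$. Non-zero means add a term that is also of optimal order.

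For zero-mean, well-conditioned models and a fully observed mixture, a bound of the same form holds at finite noise, with an explicit remainder. Its leading term is unavoidable even for generic models.

## I. INTRODUCTION

Single-channel source separation asks for two signals given their sum. Gaussian mixture models (GMMs) are a standard prior for this task, in settings such as:

- *Audio separation*, where each source has its own GMM and the decoder averages Wiener filters over pairs of components [3].
- *Art investigation*, where the radiograph of a double-sided panel superimposes two paintings, and photographs of the two sides serve as side information [1].

Sabetsarvestani, Renna, Kiraly and Rodrigues [1] gave identifiability conditions for the second setting. In each component, the part of a source that its side information cannot predict spans an *innovation subspace*. For the MMSE to vanish with the noise, every innovation subspace of one source must meet every innovation subspace of the other trivially. The number of measurements must also be at least the sum of their dimensions. One further measurement is sufficient, provided that the ranges of the component covariances are drawn from continuous distributions.

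This genericity assumption leaves three questions open:

- *Structured models*: Shared atoms or symmetries can make different pairs of components span the same subspace. How large can the resulting error be?
- *Means*: The theory of [1] extends the zero-mean theory of [2] with no change in the conditions. Do the two cases remain alike without genericity?
- *Uniformity*: At a fixed noise level, a generic model close to a structured one behaves like it. What can be guaranteed for all models at once?

One might expect that, with arbitrarily many components, coincidences among subspaces could make separation no better than linear filtering. With non-zero means this is true. With zero means it is false, and the trivial-intersection condition of [1] is what prevents it.

### A. Contributions

For a positive semidefinite matrix $\mathbf\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, define

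$$H_r(\mathbf\Sigma)=\sum_{k=1}^n\lambda_k\min\{1,r/k\}.\tag{1}$$

Throughout, the innovation subspaces intersect trivially and have total dimension at most $r$. The matrix $\mathbf\Sigma$ is the average residual covariance of the sources given their side information.

1) With $m>r$ random measurements, the error floor is at most $18H_r(\mathbf\Sigma)+4b$. The term $b$ measures the spread of the component intercepts and vanishes for zero-mean components (Theorem 1).
2) For $2\le r<n$, both terms are of optimal order in the worst case, under any positive definite bound on $\mathbf\Sigma$ (Theorem 2 and Corollary 1).
3) For zero-mean models with a fixed conditioning parameter and a fully observed mixture, the error is $O(H_r)$ plus a remainder. The remainder is small once the noise is polynomially small in the dimensions and the number of components (Theorem 3).
4) At every positive noise level, some generic models have error of order $H_r$, with a number of components that does not depend on the noise (Corollary 2). The convergence proved in [1] is therefore not uniform.

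### B. Organization

Section II discusses earlier work and Section III sets up the model. Section IV states the results, Section V gives examples that delimit them, and Section VI concludes. The proofs are in the Appendices.

### C. Notation

Vectors and matrices are bold. We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $(\cdot)^\dagger$ for the pseudoinverse. A *rectangle* is a nonempty set of label pairs of the form $R=R_1\times R_2$. We also use $R$ for the event that the true pair of labels lies in it.

## II. RELATED WORK

### A. Recovery and Separation Guarantees

The closest work is [1], [2], which builds on low-noise analyses of a single GMM signal with and without side information [4], [5]. These results concern whether the MMSE tends to zero. Almost lossless compression and separation [6], [7] likewise concern exact recovery. We use a standard dimension argument from that literature to recover the *sum* of the sources.

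Other demixing guarantees assume incoherence [8], [9] or a random relative orientation of the two signal models [10]. Recent work on Gaussian mixture interference shows that detection followed by separation is asymptotically optimal under a diversity condition [11]. Here the labels may remain ambiguous without any noise, and the subspaces may be arbitrarily close. For this setting we know of no earlier general bound better than the error of linear estimation, which has order $n$ for white sources.

### B. Subspace Arrangements and Proof Techniques

Sylvester–Gallai theorems say that real points or subspaces with many local dependencies span few dimensions [12], [13]. Our upper bound has a similar spirit, but it controls a squared error under arbitrary weights.

We borrow the trace and Frobenius norm bound on rank used in [12]. We also use the observation of Katz and Trevisan [14] that a sample of $s$ objects contains about $s^2$ pairs. The finite-noise argument uses ball growing, as in sparse covers [15], and the lower bound uses Le Cam's two-point method.

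## III. SEPARATION MODEL

As in [1], the decoder knows the model and $\mathbf\Phi$, and observes

$$\mathbf v=\mathbf\Phi(\mathbf x_1+\mathbf x_2)+\sigma\mathbf g_0,\qquad \mathbf u_l=\mathbf y_l+\sigma\mathbf g_l\quad(l=1,2).\tag{2}$$

Here $\mathbf x_l\in\mathbb R^n$, $\mathbf y_l\in\mathbb R^{n_l}$, and the $\mathbf g_l$ are independent standard Gaussian noise vectors. Put $d=n+n_1+n_2$.

The labels $I\in\{1,\dots,\alpha\}$ and $J\in\{1,\dots,\beta\}$ have arbitrary positive probabilities. The triples $(I,\mathbf x_1,\mathbf y_1)$ and $(J,\mathbf x_2,\mathbf y_2)$ are independent. Given its label, each pair $(\mathbf x_l,\mathbf y_l)$ is jointly Gaussian, possibly degenerate. Thus, given $(I,J)=(i,j)$,

$$\mathbf x_1=\mathbf c_i+\mathbf A_i\mathbf y_1+\mathbf z_1,\qquad \mathbf x_2=\mathbf c'_j+\mathbf A'_j\mathbf y_2+\mathbf z_2.\tag{3}$$

The regression matrix is $\mathbf A_i=\mathbf\Sigma^{(i)}_{x_1y_1}(\mathbf\Sigma^{(i)}_{y_1})^\dagger$, and $\mathbf A'_j$ is defined likewise. The innovations $\mathbf z_1,\mathbf z_2$ are centered Gaussian vectors, conditionally independent of the side information. Let $U_i$ and $V_j$ be the images of their covariances.

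The rank and intersection conditions of [1] read

$$\dim U_i+\dim V_j\le r\quad\text{and}\quad U_i\cap V_j=\{\mathbf 0\}\qquad\text{for all }i,j.\tag{4}$$

We call $\mathbf\Phi$ *admissible* if it is the identity, or if it has rank $m>r$ and a uniformly distributed null space, independent of the signals and noise.

Let $\mathrm{MMSE}(\sigma^2)$ be the minimum total squared error in estimating $(\mathbf x_1,\mathbf x_2)$ from (2), for a given $\mathbf\Phi$. It is attained by the conditional mean decoder of [1]. Its limit as $\sigma\to0$ is the *error floor*. Finally, define

$$\mathbf\Sigma=\tfrac12\sum_{l=1}^2\mathbb E\operatorname{Cov}(\mathbf x_l\mid\mathbf y_l),\qquad b=\min\{\operatorname{tr}\operatorname{Cov}(\mathbf c_I),\ \operatorname{tr}\operatorname{Cov}(\mathbf c'_J)\}.\tag{5}$$

The conditioning in $\mathbf\Sigma$ does not include the labels. We call a model *zero-mean* if all its components have mean zero, in which case $b=0$.

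## IV. SEPARATION GUARANTEES WITHOUT GENERICITY

The results rest on two lemmas. The first describes what the noiseless data reveal. Let

$$\mathbf p=(\mathbf x_1+\mathbf x_2,\mathbf y_1,\mathbf y_2)\in\mathbb R^d .$$

Let $\tilde U_i$ and $\tilde V_j$ be the images of the component covariances of $(\mathbf x_1,\mathbf y_1,\mathbf 0)$ and $(\mathbf x_2,\mathbf 0,\mathbf y_2)$. Put $T_{ij}=\tilde U_i+\tilde V_j$.

**Lemma 1.** Assume (4).

1) The level sets of the map $(i,j)\mapsto T_{ij}$ are rectangles.
2) If $T_{ij}=T_{i'j'}$, then $U_i+V_j=U_{i'}+V_{j'}$, and this space contains $\operatorname{Im}(\mathbf A_i-\mathbf A_{i'})$.
3) The subspace $T_{IJ}$ is almost surely a function of $\mathbf p$.
4) For admissible $\mathbf\Phi$, with probability one, the error covariance of the conditional mean of either source tends to $\mathbf M_*=\mathbb E\operatorname{Cov}(\mathbf x_1\mid\mathbf p)$ as $\sigma\to0$.

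*Proof.* See Appendix A. □

So the decoder learns a rectangle of labels, and within it the two sources are still independent. The second lemma bounds the error that a family of such rectangles can carry.

**Lemma 2.** Let $(I,\mathbf e_1)$ and $(J,\mathbf e_2)$ be independent, where $\mathbf e_l\in\mathbb R^n$ has finite second moment $\mathbf S_l=\mathbb E\,\mathbf e_l\mathbf e_l^T$. Put $\mathbf S=(\mathbf S_1+\mathbf S_2)/2$, and assume $\dim(U_i+V_j)\le r$ for all $i,j$.

Consider a family of rectangles with weights $\gamma_R\ge0$ such that $\sum_{R\ni(i,j)}\gamma_R\le1$ for every $(i,j)$. Suppose each has positive semidefinite matrices $\mathbf M_R,\mathbf B_R$ satisfying

$$\mathbf M_R\preceq\mathbb E[\mathbf e_l\mathbf e_l^T\mid R]\qquad(l=1,2),\tag{6}$$

$$\mathbf f^T\mathbf M_R\mathbf f\le\mathbf f^T\mathbf B_R\mathbf f\quad\text{whenever }\mathbf f\perp U_i+V_j\text{ for some }(i,j)\in R.\tag{7}$$

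Set $\mathbf M=\sum_R\gamma_R\mathbb P(R)\mathbf M_R$ and $\mathbf B=\sum_R\gamma_R\mathbb P(R)\mathbf B_R$. Then, for every integer $s\ge1$, the matrix $\mathbf M-2\mathbf B-\mathbf S/s$ has at most $9rs/2$ positive eigenvalues. Moreover,

$$\operatorname{tr}\mathbf M\le9H_r(\mathbf S)+2\operatorname{tr}\mathbf B.\tag{8}$$

*Proof.* See Appendix B. □

### A. The Low-Noise Limit

**Theorem 1.** Assume (4) and let $\mathbf\Phi$ be admissible. With probability one,

$$\lim_{\sigma\to0}\mathrm{MMSE}(\sigma^2)=2\operatorname{tr}\mathbf M_*\le18H_r(\mathbf\Sigma)+4b.\tag{9}$$

If $b=0$, then $\mathbf M_*-\mathbf\Sigma/s$ has at most $9rs/2$ positive eigenvalues for every integer $s\ge1$.

*Proof.* See Appendix C. □

The second statement does not depend on the choice of coordinates. It says that at most $9rs/2$ dimensions can retain more than a fraction $1/s$ of their residual variance after separation, however many components the model has.

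**Theorem 2.** Let $2\le r<n$ and let $\mathbf\Lambda\succ\mathbf 0$ be $n\times n$. There is a finite zero-mean model with scalar side information that satisfies (4), has $\operatorname{Cov}(\mathbf x_l)\prec\mathbf\Lambda$ for $l=1,2$, and obeys

$$\mathrm{MMSE}(\sigma^2)\ge H_r(\mathbf\Lambda)/288\qquad\text{for every }\mathbf\Phi\text{ and every }\sigma\ge0.\tag{10}$$

*Proof.* See Appendix D. □

The construction arranges the components on a binary tree. A pair of components is ambiguous in the directions attached to the node where their paths part. Each level of the tree contributes one dyadic block of the sum (1).

**Corollary 1.** Let $2\le r<n$, $\mathbf\Lambda\succ\mathbf 0$ and $0\le b_0\le\operatorname{tr}\mathbf\Lambda$. Let $F$ be the supremum of the error floor, for admissible $\mathbf\Phi$, over all finite models satisfying (4), $\mathbf\Sigma\preceq\mathbf\Lambda$ and $b\le b_0$. Then

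$$\max\{H_r(\mathbf\Lambda)/288,\ b_0\}\le F\le18H_r(\mathbf\Lambda)+4b_0 .$$

*Proof.* Since $H_r$ is monotone under $\preceq$, Theorems 1 and 2 give everything except $F\ge b_0$. For that bound, work in an eigenbasis of $\mathbf\Lambda$, with eigenvalues $\lambda_k$. Give both sources independent, equiprobable coordinates $\pm(\lambda_kb_0/\operatorname{tr}\mathbf\Lambda)^{1/2}$, and no side information. The components are point masses, so (4) holds. By symmetry, each source has conditional mean $(\mathbf x_1+\mathbf x_2)/2$, and the floor is $b_0$. □

**Remark 1.** For $\mathbf\Lambda=\mathbf I$, the worst-case floor is $\Theta(r\log(en/r))$ for zero-mean models and $\Theta(n)$ for arbitrary means. The logarithm also occurs without side information: regard $(\mathbf x_1,y_1,0)$ and $(\mathbf x_2,0,y_2)$ from Theorem 2 as sources in $\mathbb R^{n+2}$, and replace $r$ by $r+2$.

### B. Finite Noise

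For $0<\theta\le1$, call a zero-mean model *$\theta$-regular* if:

- the non-zero eigenvalues of every component covariance of $(\mathbf x_l,\mathbf y_l)$ lie in $[\theta^2,1]$;
- $\|\mathbf A_i\|\le1/\theta$ and $\|\mathbf A'_j\|\le1/\theta$ for all $i,j$;
- $\|\mathbf a+\mathbf a'\|\ge\theta(\|\mathbf a\|+\|\mathbf a'\|)$ for all $\mathbf a\in\tilde U_i$ and $\mathbf a'\in\tilde V_j$.

After rescaling, every zero-mean model satisfying (4) is $\theta$-regular for some $\theta$. No separation is required between components of the same source, or between different spaces $T_{ij}$. Let $\mathbf\Sigma_\sigma$ be defined as in (5), with $\mathbf u_l$ in place of $\mathbf y_l$.

**Theorem 3.** There is an absolute constant $C$ such that, for $\mathbf\Phi=\mathbf I$, every $\theta$-regular zero-mean model satisfying (4), and every $0<\sigma\le1$,

$$\mathrm{MMSE}(\sigma^2)\le72H_r(\mathbf\Sigma_\sigma)+d^2(2\alpha\beta)^{C\log(2/\theta)}\sigma^{1/6}.\tag{11}$$

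*Proof.* See Appendix E. □

Genericity does not remove the first term.

**Corollary 2.** Let $2\le r<n$, $\mathbf\Lambda\succ\mathbf 0$ and $\mathbf\Phi=\mathbf I$. There are $\alpha,\beta$ such that, for every $\sigma>0$, some random zero-mean model with these numbers of components has the following properties. The ranges of its joint component covariances are independent and continuously distributed. It satisfies (4) and $\operatorname{Cov}(\mathbf x_l)\prec\mathbf\Lambda$. With probability one, $\mathrm{MMSE}(\sigma^2)\ge H_r(\mathbf\Lambda)/300$.

*Proof.* Take the model of Theorem 2. Rotate its components in $\mathbb R^{n+1}$ independently, using Haar measure restricted to a small neighborhood of the identity. The joint ranks are unchanged and the side information keeps a positive variance, so the innovation ranks are unchanged. Trivial intersection and the strict covariance bounds persist under small rotations.

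For fixed $\sigma>0$, the Gaussian mixture formula for the conditional mean is continuous in the parameters. It grows at most linearly in the data, locally uniformly in the parameters. By dominated convergence the MMSE is continuous, so the claim follows from (10). □

After one common rescaling, these models are $\theta$-regular with $\theta$ independent of $\sigma$. The leading term of (11) is therefore of optimal order even for generic models.

## V. EXAMPLES

**A small model with a positive floor.** Take no side information. Let $\mathbf x_1$ be a Gaussian multiple of $(1,0)$ or $(0,1)$, and let $\mathbf x_2$ be a Gaussian multiple of $(1,1)$ or $(1,-1)$, embedded in any $\mathbb R^n$. Condition (4) holds with $r=2$. All four label pairs give positive densities on the same plane but different decompositions, so the floor is positive. This does not contradict [1], whose genericity assumption excludes the model.

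**Trivial intersection is needed for all pairs.** Let each source be an $\mathcal N(0,n)$ multiple of a uniformly chosen coordinate vector, with no side information. Then $\mathbf\Sigma=\mathbf I$, $r=2$, and only a fraction $1/n$ of the label pairs violates (4). Yet by symmetry the floor is $n$, whereas (9) would give $O(\log n)$.

**The noise in (11) must be polynomially small.** Let $n=1$ and $x_l=\xi_ly_l$, where $y_l\sim\mathcal N(0,1/2)$ and the label $\xi_l$ is uniform on $\sigma\mathbb Z\cap[-1,1]$. This model is $1/2$-regular, with $r=0$ and $\alpha=\beta\le2/\sigma+1$.

Reveal $y_1,y_2$ to the decoder and put $t=\min\{|y_1|,|y_2|\}$. Shift $\xi_1$ and $\xi_2$ by the multiples of $\sigma$ nearest to $t/y_1$ and $-t/y_2$. The sum changes by $O(\sigma)$, which a bounded shift of $g_0$ cancels, while $x_1$ changes by $t+O(\sigma)$. By the two-point inequality (16) below and Fatou's lemma, the MMSE stays bounded away from zero as $\sigma\to0$, although $H_0=0$.

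## VI. CONCLUSION

We have determined what the rank and intersection conditions of [1] guarantee on their own:

1) For zero-mean components and $2\le r<n$, the worst-case floor has order $\sum_k\lambda_k\min\{1,r/k\}$.
2) Non-zero means add the variance of the intercepts, which can be as large as the source energy.
3) For regular zero-mean models and a fully observed mixture, the same sum governs the error that can be guaranteed uniformly at small positive noise.

The constants are not sharp. The construction in Theorem 2 uses equal innovation ranks and very many components. We do not know whether the logarithmic factor can occur with polynomially many components.

## APPENDIX A
## PROOF OF LEMMA 1

By (3),

$$\tilde U_i=\{(\mathbf A_i\mathbf y+\mathbf z,\ \mathbf y,\ \mathbf 0):\ \mathbf y\in\operatorname{Im}\mathbf\Sigma^{(i)}_{y_1},\ \mathbf z\in U_i\},$$

and similarly for $\tilde V_j$. Hence (4) gives $\tilde U_i\cap\tilde V_j=\{\mathbf 0\}$ for all $i,j$.

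1) Suppose $T_{ij}=T_{i'j'}=T$. Both $T_{ij'}$ and $T_{i'j}$ are contained in $T$. All four sums are direct, so

$$\dim T_{ij'}+\dim T_{i'j}=\dim T_{ij}+\dim T_{i'j'}.\tag{12}$$

Therefore $T_{ij'}=T_{i'j}=T$.

2) We have $U_i+V_j=\{\mathbf z:(\mathbf z,\mathbf 0,\mathbf 0)\in T\}$, and $\operatorname{Im}\mathbf\Sigma^{(i)}_{y_1}$ is the projection of $T$ onto the second block. Both spaces depend only on $T$. For $\mathbf y$ in the latter, $((\mathbf A_i-\mathbf A_{i'})\mathbf y,\mathbf 0,\mathbf 0)\in T$. On its orthogonal complement, both $\mathbf A_i$ and $\mathbf A_{i'}$ vanish.

3) Given $(I,J)=(i,j)$, the support of $\mathbf p$ is a translate of $T_{ij}$. A Gaussian law gives no mass to proper affine subspaces of its support. Almost surely, then, the true support is the smallest of these finitely many supports that contains $\mathbf p$.

4) Given $(\mathbf y_1,\mathbf y_2)$, the sum $\mathbf x=\mathbf x_1+\mathbf x_2$ lies in the union of the affine spaces

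$$F_{ij}=\mathbf c_i+\mathbf c'_j+\mathbf A_i\mathbf y_1+\mathbf A'_j\mathbf y_2+U_i+V_j .$$

For fixed signals, the span of $F_{ij}-\mathbf x$ has dimension at most $r+1$. It therefore meets the null space of an admissible $\mathbf\Phi$ trivially, with probability one. Then $\mathbf x$ is the only point of the union with image $\mathbf\Phi\mathbf x$. By Fubini's theorem, for almost every $\mathbf\Phi$ the noiseless data $\mathbf w_0$ determine $\mathbf p$ almost surely.

Realize the noisy data as $\mathbf w_0+\mathbf W(\sigma^2)$, where $\mathbf W$ is an independent Brownian motion. Its later increments are independent of these data and of the sources. So the conditional mean is unchanged if we condition on $(\mathbf w_0+\mathbf W(t))_{t\ge\sigma^2}$.

As $\sigma\downarrow0$, these sigma-fields increase to the one generated by $(\mathbf w_0,\mathbf W)$. By martingale convergence, the conditional means tend in $L^2$ to $\mathbb E[\mathbf x_l\mid\mathbf p]$. The two limiting errors are negatives of each other, since $\mathbf p$ contains the sum. □

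## APPENDIX B
## PROOF OF LEMMA 2

Fix $s$, and suppose that $\mathbf M-2\mathbf B-\mathbf S/s$ has $k\ge1$ positive eigenvalues.

The hypotheses are preserved if we apply a linear map $\mathbf L$ to the vectors and subspaces and replace each matrix $\mathbf X$ by $\mathbf L\mathbf X\mathbf L^T$. Choose $\mathbf L$ with $k$ rows spanning the positive eigenspace. On that space $\mathbf M$ is positive definite, so we can normalize $\mathbf L$ and assume

$$\mathbf M=\mathbf I_k,\qquad2\mathbf B+\mathbf S/s\prec\mathbf I_k.\tag{13}$$

*Step 1: moments.* Put $\mathbf N_{ij}=\sum_{R\ni(i,j)}\gamma_R\mathbf M_R$, so that $\mathbb E\,\mathbf N_{IJ}=\mathbf I_k$. By (6) and independence, for each fixed $j$,

$$\mathbb E\,\mathbf N_{Ij}\preceq\sum_{R:\,j\in R_2}\gamma_R\,\mathbb E[\mathbf e_1\mathbf e_1^T1_{\{I\in R_1\}}]\preceq\mathbf S_1 .$$

Likewise $\mathbb E\,\mathbf N_{iJ}\preceq\mathbf S_2$ for each fixed $i$.

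The vectors $\mathbf e_1,\mathbf e_2$ remain independent given a rectangle. Thus (6) implies $\operatorname{tr}\mathbf M_R^2\le\mathbb E[(\mathbf e_1^T\mathbf e_2)^2\mid R]$. By convexity,

$$\mathbb E\operatorname{tr}\mathbf N_{IJ}^2\le\sum_R\gamma_R\mathbb P(R)\operatorname{tr}\mathbf M_R^2\le\mathbb E(\mathbf e_1^T\mathbf e_2)^2=\operatorname{tr}(\mathbf S_1\mathbf S_2).$$

*Step 2: sampling.* Draw independent copies $I_1,\dots,I_s$ of $I$ and $J_1,\dots,J_s$ of $J$. Define

$$\mathbf Q=\frac1{s^2}\sum_{t,t'=1}^s\mathbf N_{I_tJ_{t'}},\qquad Z=\sum_{t=1}^s(U_{I_t}+V_{J_t}).$$

Expand $\mathbb E\operatorname{tr}\mathbf Q^2$ according to which sample indices two summands share. By Step 1, the expected trace of their product is:

- $k$, if they share neither index;
- at most $\operatorname{tr}\mathbf S_2$, if they share only the first, because $\mathbb E[\mathbf N_{IJ}\mid I]\preceq\mathbf S_2$ has mean $\mathbf I_k$;
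- at most $\operatorname{tr}\mathbf S_1$, if they share only the second;
- at most $\operatorname{tr}(\mathbf S_1\mathbf S_2)$, if they share both.

These cases make up fractions at most $1$, $1/s$, $1/s$ and $1/s^2$ of the terms. Put $\mathbf C=\mathbf I_k-\mathbf B$. By (13), $\mathbf I_k+\mathbf S/s\preceq2\mathbf C$, and so

$$\mathbb E\operatorname{tr}\mathbf Q^2\le\operatorname{tr}[(\mathbf I_k+\mathbf S_1/s)(\mathbf I_k+\mathbf S_2/s)]\le\|\mathbf I_k+\mathbf S/s\|_F^2\le4\operatorname{tr}\mathbf C^2.\tag{14}$$

*Step 3: dimension count.* The space $Z$ has dimension at most $rs$, but it contains all $s^2$ spaces $U_{I_t}+V_{J_{t'}}$. By (7), the expected trace of $\mathbf Q$ on $Z^\perp$ is at most $\operatorname{tr}\mathbf B$. Its trace on $Z$ is at most $\sqrt{rs}\,\|\mathbf Q\|_F$. Since $\mathbb E\operatorname{tr}\mathbf Q=k$, inequality (14) gives

$$(\operatorname{tr}\mathbf C)^2\le4rs\operatorname{tr}\mathbf C^2 .$$

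Every eigenvalue $c$ of $\mathbf C$ lies in $[1/2,1]$, so $c^2\le\frac32c-\frac12$. Hence

$$\operatorname{tr}\mathbf C^2\le\tfrac32\operatorname{tr}\mathbf C-\tfrac k2\le\frac{9(\operatorname{tr}\mathbf C)^2}{8k}.$$

The last two displays give $k\le9rs/2$.

*Step 4: the trace.* Return to the original coordinates. Replacing $\mathbf S$ by $\mathbf S+\varepsilon\mathbf I$ preserves the eigenvalue count, so by continuity we may assume $\mathbf S\succ\mathbf 0$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\mathbf S^{-1/2}(\mathbf M-2\mathbf B)\mathbf S^{-1/2}$.

Summing (6) gives $\mathbf M\preceq\mathbf S$, so $\nu_k\le1$. Steps 1–3 show that $\nu_k\le1/s$ whenever $k>9rs/2$. If $r=0$, it follows that $\nu_k\le0$. If $r\ge1$ and $k>9r/2$, the largest such $s$ satisfies $k\le9r(s+1)/2\le9rs$. In every case,

$$\nu_k\le\min\{1,9r/k\}.$$

The trace inequality for symmetric matrices now gives $\operatorname{tr}(\mathbf M-2\mathbf B)\le\sum_k\lambda_k(\mathbf S)\nu_k\le9H_r(\mathbf S)$. □

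## APPENDIX C
## PROOF OF THEOREM 1

Apply Lemma 2 to the level sets of $T_{ij}$, each with weight one. Let $\mathbf M_R$ be the error covariance of $\mathbb E[\mathbf x_1\mid\mathbf p]$ given $R$, so that $\mathbf M=\mathbf M_*$.

By Lemma 1, $R$ is determined by $\mathbf p$. Hence $\mathbf M_R$ is dominated by the second moment, given $R$, of the error of any estimator based on $\mathbf p$.

Set $\mathbf e_l=\mathbf x_l-\mathbb E[\mathbf x_l\mid\mathbf y_l]$, so that $\mathbf S=\mathbf\Sigma$. The estimators $\mathbb E[\mathbf x_1\mid\mathbf y_1]$ and $\mathbf x_1+\mathbf x_2-\mathbb E[\mathbf x_2\mid\mathbf y_2]$ have errors $\mathbf e_1$ and $-\mathbf e_2$. This proves (6).

For (7), take $(i,j)\in R$ and $\mathbf f\perp U_i+V_j$, and put $\bar{\mathbf c}=\mathbb E\,\mathbf c_I$. By (3) and part 2 of Lemma 1, on the event $R$,

$$\mathbf f^T(\mathbf x_1-\mathbf A_i\mathbf y_1-\bar{\mathbf c})=\mathbf f^T(\mathbf c_I-\bar{\mathbf c}).$$

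So (7) holds with $\mathbf B_R=\mathbb E[(\mathbf c_I-\bar{\mathbf c})(\mathbf c_I-\bar{\mathbf c})^T\mid R]$, and $\mathbf B=\operatorname{Cov}(\mathbf c_I)$.

Since $\mathbf M_*$ is also the error covariance of $\mathbf x_2$, we may exchange the sources and assume $\operatorname{tr}\mathbf B=b$. Both assertions now follow from Lemma 2 and part 4 of Lemma 1. □

## APPENDIX D
## PROOF OF THEOREM 2

Assume $\mathbf\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with nonincreasing entries. Put $q=\lfloor r/2\rfloor\ge r/3$, and let $D\ge0$ be the largest integer with $2^{D+1}q\le n$.

*Step 1: subspaces.* For $0\le\nu<2^{D+1}$, let block $\nu$ consist of coordinates $\nu q+1,\dots,(\nu+1)q$. Let $\mathbf E_\nu:\mathbb R^q\to\mathbb R^n$ be the inclusion of that block.

View the integers $1,\dots,2^{D+1}-1$ as a binary tree in which $\nu$ has children $2\nu$ and $2\nu+1$. For a leaf $a$, let $\nu_0,\dots,\nu_D=a$ be its path from the root. For $\ell<D$, let $s_\ell=\pm1$ record whether the path goes left or right at $\nu_\ell$. For a rational $\delta\in(0,1/2]$, define

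$$\mathbf G_a^{\pm}=\mathbf E_0+\sum_{\ell<D}\delta^{\ell+1}s_\ell\mathbf E_{\nu_\ell}\pm\delta^{D+1}\mathbf E_a .$$

Put $U_a=\operatorname{Im}\mathbf G_a^+$ and $V_a=\operatorname{Im}\mathbf G_a^-$.

Let $\nu$, at depth $\ell$, be the deepest common node of leaves $a$ and $a'$, which may be equal. Then

$$\mathbf G_a^+-\mathbf G_{a'}^-=\pm2\delta^{\ell+1}(\mathbf E_\nu+\mathbf F),\tag{15}$$

where $\mathbf F$ is rational, vanishes on block $\nu$, and has entries of magnitude at most $\delta$.

If $\mathbf G_a^+\boldsymbol\zeta=\mathbf G_{a'}^-\boldsymbol\zeta'$, block $0$ gives $\boldsymbol\zeta=\boldsymbol\zeta'$, and then (15) gives $\boldsymbol\zeta=\mathbf 0$. Thus these subspaces satisfy (4).

*Step 2: sources.* Put $h_k(a)=(2^\ell\lambda_k)^{1/2}$ if $k$ lies in the block of the depth-$\ell$ node on the path to $a$. For all other $k$, put $h_k(a)=\lambda_k^{1/2}$.

The label of the first source is $(a,\boldsymbol\xi)$. Here $a$ is a uniform leaf, and $\boldsymbol\xi$ is uniform on the finite set $\varepsilon\mathbb Z^n\cap\prod_k[-h_k(a),h_k(a)]$. The second source has an independent label $(a',\boldsymbol\xi')$ with the same law. Define

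$$\mathbf x_1=\boldsymbol\xi y_1+\eta\,\mathbf G_a^+\boldsymbol\zeta,\qquad\mathbf x_2=\boldsymbol\xi'y_2+\eta\,\mathbf G_{a'}^-\boldsymbol\zeta',$$

where $y_1,y_2\in\mathbb R$ and $\boldsymbol\zeta,\boldsymbol\zeta'\in\mathbb R^q$ are independent standard Gaussians.

This is a zero-mean model with innovation subspaces $U_a$ and $V_{a'}$. A node at depth $\ell$ lies on the path with probability $2^{-\ell}$, so $\mathbb E\,h_k(a)^2\le2\lambda_k$. As $\varepsilon\to0$, the diagonal matrix $\mathbb E\,\boldsymbol\xi\boldsymbol\xi^T$ therefore has a limit at most $\frac23\mathbf\Lambda$. Fix $\eta>0$ so small that $\operatorname{Cov}(\mathbf x_l)\prec\mathbf\Lambda$ for all $\delta\le1/2$ and all sufficiently small $\varepsilon$.

*Step 3: two indistinguishable configurations.* Give the decoder $\mathbf p$ and the leaves $a,a'$. For every $\mathbf\Phi$ and $\sigma$, this can only lower the error.

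Fix $a,a'$, and let $k$ lie in block $0$ or in the block of their deepest common node. There is a rational vector $\mathbf w\in U_a+V_{a'}$ with $w_k=1$ and all other entries at most $\delta$ in magnitude. For block $0$, take a column of $\mathbf G_a^+$; otherwise use (15). Let $\kappa$ be a common denominator of its entries, and put $h=h_k(a)=h_k(a')$.

Condition on non-zero $y_1,y_2$, and set $t=h\min\{|y_1|,|y_2|\}$. Let $\tau_l$ be the multiple of $\varepsilon\kappa$ nearest to $t/y_l$. Make the lattice shifts

$$\boldsymbol\xi\mapsto\boldsymbol\xi+\tau_1\mathbf w,\qquad\boldsymbol\xi'\mapsto\boldsymbol\xi'-\tau_2\mathbf w .$$

The sum of the sources changes by $(\tau_1y_1-\tau_2y_2)\mathbf w$. This vector lies in $U_a+V_{a'}$ and is $O(\varepsilon)$ when everything else is fixed. Shifts of $\boldsymbol\zeta$ and $\boldsymbol\zeta'$ of size $O(\varepsilon)$ cancel it exactly.

We obtain a translation $\mathcal S$ of $(\boldsymbol\xi,\boldsymbol\xi',\boldsymbol\zeta,\boldsymbol\zeta')$ that preserves $\mathbf p$ and changes $x_{1,k}$ by $t'=t+O(\varepsilon)$. Let $\varphi$ be the density of these variables with respect to counting measure times Lebesgue measure. The errors of any estimator at a point and at its translate differ by $t'$, so their squares sum to at least $t'^2/2$. Its conditional mean-squared error is therefore at least

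$$\frac{t'^2}{4}\int\min\{\varphi,\varphi\circ\mathcal S\}.\tag{16}$$

As $\varepsilon\to0$, the Gaussian shifts vanish. The integral then tends to the product of the relative overlaps of the two boxes with their translates.

Since $|t/y_l|\le h$, each box keeps at least half of its length in coordinate $k$. It keeps a fraction $1-O(\delta)$ in every other coordinate, with constants depending only on $n$ and $\mathbf\Lambda$. The limit of (16) is thus at least $(1-O(\delta))t^2/16$.

Now $\mathbb E\min\{y_1^2,y_2^2\}=1-2/\pi>1/3$, and there are finitely many triples $(a,a',k)$. By Fatou's lemma, we may choose $\delta$ and then $\varepsilon$ so that, for all these triples, the MMSE of $x_{1,k}$ given the leaves $a,a'$ is at least $h^2/48$.

*Step 4: summation.* A coordinate in block $0$ has error at least $\lambda_k/48$.

A node $\nu$ at depth $\ell$ is the deepest common node with probability at least $4^{-\ell}/2$. A coordinate $k$ in its block satisfies $k>2^\ell q$, so its error is at least

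$$\frac{4^{-\ell}}2\cdot\frac{2^\ell\lambda_k}{48}\ge\frac{q\lambda_k}{96k}\ge\frac{r\lambda_k}{288k}.$$

The blocks cover the first $2^{D+1}q>n/2$ coordinates, and the terms of (1) are nonincreasing. The error for $\mathbf x_1$ is therefore at least $H_r(\mathbf\Lambda)/576$. Given $\mathbf p$, the error for $\mathbf x_2$ is the same, which proves (10). □

## APPENDIX E
## PROOF OF THEOREM 3

Put $N=\alpha\beta$, $K=3/\theta$, $\delta=\sigma^{1/3}$ and $\Delta=\delta K^{1+\log_2(2N)}$. If $\Delta\ge1$, then for large enough $C$ the remainder in (11) exceeds the total source energy, which is at most $2n$. We therefore assume $\Delta<1$.

For a label pair $\omega$, let $\mathbf\Pi_\omega$ be the orthogonal projector onto $T_\omega$. Define the pseudometric $\rho(\omega,\omega')=\|\mathbf\Pi_\omega-\mathbf\Pi_{\omega'}\|$, with closed balls $\mathcal B(\omega,t)$. We use two standard facts. If $\rho<1$, the subspaces have equal dimension. If they have equal dimension, then $\rho=\|(\mathbf I-\mathbf\Pi_{\omega'})\mathbf\Pi_\omega\|$.

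*Step 1: balls are nearly rectangles.* We claim that, for $t<\theta$, the smallest rectangle containing $\mathcal B(\omega,t)$ lies in $\mathcal B(\omega,t/\theta)$.

Take $(i,j)$ and $(i',j')$ in the ball. By regularity, every unit vector of $T_{ij'}$ or $T_{i'j}$ is within $t/\theta<1$ of $T_\omega$. Both spaces thus have dimension at most $\dim T_\omega$. By (12), both have exactly that dimension, and the claim follows.

*Step 2: a cover with small overlap.* Call a family of rectangles a *cover* if each has diameter at most $2\Delta$ and every ball of radius $\delta$ lies in one of them. We show that, for each probability measure $\pi$ on label pairs, some cover has $\sum_R\pi(R)\le4$.

Let $\pi'$ be the average of $\pi$ and the uniform measure. Each $\omega$ has a radius $t_\omega=\delta K^\ell$, with integer $0\le\ell\le\log_2(2N)$, such that

$$\pi'(\mathcal B(\omega,Kt_\omega))\le2\pi'(\mathcal B(\omega,t_\omega)).$$

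Otherwise repeated doubling, starting from mass at least $1/(2N)$, would exceed one.

Scan the balls $\mathcal B(\omega,t_\omega)$ by decreasing radius, and keep each one that is disjoint from those already kept. Every ball of radius $\delta$ then lies in $\mathcal B(\omega,3t_\omega)$ for some kept $\omega$. Take the smallest rectangles containing these enlarged balls. By Step 1 they lie in the balls $\mathcal B(\omega,Kt_\omega)$, so they form a cover. Their total $\pi'$-mass is at most $2$, and their total $\pi$-mass is at most $4$.

By the finite minimax theorem, there is a random cover in which each label pair belongs to at most four rectangles in expectation. Let $\gamma_R$ be one quarter of the probability that $R$ is used. These weights satisfy the hypothesis of Lemma 2.

*Step 3: locating the labels.* The data are $\mathbf w=\mathbf p+\sigma\mathbf g$, with $\mathbf g$ standard Gaussian in $\mathbb R^d$. Among the pairs whose subspace is within $\sigma^{2/3}$ of $\mathbf w$, choose $\hat\omega$ of least dimension. If there is none, choose arbitrarily.

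Condition on the true pair $\omega=(i,j)$. Write a unit vector $\mathbf t\in T_\omega$ as $\mathbf a+\mathbf a'$, with $\mathbf a\in\tilde U_i$ and $\mathbf a'\in\tilde V_j$. Then $1=\mathbf t^T\mathbf a+\mathbf t^T\mathbf a'$ and $\|\mathbf a\|+\|\mathbf a'\|\le1/\theta$. So $\mathbf t$ has a projection of norm at least $\theta$ on $\tilde U_i$ or on $\tilde V_j$. It follows that the conditional covariance of $\mathbf p$ is at least $\theta^4\mathbf\Pi_\omega$.

Except with probability $\sqrt d\,\sigma^{1/3}$, we have $\sigma\|\mathbf g\|\le\sigma^{2/3}$. In that case $\dim T_{\hat\omega}\le\dim T_\omega$, and $\mathbf p$ is within $2\sigma^{2/3}$ of $T_{\hat\omega}$.

Consider any $\omega'$ with $\dim T_{\omega'}\le\dim T_\omega$ and $\rho(\omega,\omega')>\delta$. Some unit vector $\mathbf f\perp T_{\omega'}$ has $\|\mathbf\Pi_\omega\mathbf f\|>\delta$. The Gaussian variable $\mathbf f^T\mathbf p$ has standard deviation at least $\theta^2\delta$. It therefore has magnitude at most $2\sigma^{2/3}$ with probability at most $2\sigma^{1/3}/\theta^2$. A union bound gives

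$$\mathbb P\{\rho(\omega,\hat\omega)>\delta\}\le P_0:=(\sqrt d+2N/\theta^2)\,\sigma^{1/3}.\tag{17}$$

*Step 4: error within a rectangle.* For a rectangle $R$ with $\gamma_R>0$, let $\hat{\mathbf x}_R=\mathbb E[\mathbf x_1\mid\mathbf w,R]$. Let $\mathbf M_R$ be its error covariance given $R$. Comparison with the estimators $\mathbb E[\mathbf x_1\mid\mathbf u_1]$ and $\mathbf v-\mathbb E[\mathbf x_2\mid\mathbf u_2]$ proves (6) with

$$\mathbf e_1=\mathbf x_1-\mathbb E[\mathbf x_1\mid\mathbf u_1],\qquad\mathbf e_2=\mathbf x_2-\mathbb E[\mathbf x_2\mid\mathbf u_2]+\sigma\mathbf g_0 .$$

Here $\mathbf S=\mathbf\Sigma_\sigma+\sigma^2\mathbf I/2$.

Take $(i,j)\in R$ and a unit vector $\mathbf f\perp U_i+V_j$. The vector $(\mathbf f,-\mathbf A_i^T\mathbf f,-\mathbf A_j'^T\mathbf f)$ is orthogonal to $T_{ij}$ and has squared norm at most $3/\theta^2$. Its projection on any $T_\omega$ with $\omega\in R$ thus has squared norm at most $12\Delta^2/\theta^2$.

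Given the pair $\omega$, the centered vector $(\mathbf x_1,\mathbf y_1,\mathbf 0)$ has covariance at most $\mathbf\Pi_\omega$. Adding the noise in $\mathbf u_1$ gives

$$\mathbb E[(\mathbf f^T(\mathbf x_1-\mathbf A_i\mathbf u_1))^2\mid R]\le(12\Delta^2+\sigma^2)/\theta^2 .$$

So (7) holds with $\mathbf B_R$ equal to this multiple of the identity. Lemma 2 yields

$$4\operatorname{tr}\mathbf M\le36H_r(\mathbf\Sigma_\sigma)+18n\sigma^2+8n(12\Delta^2+\sigma^2)/\theta^2.\tag{18}$$

*Step 5: the estimator.* Draw a random cover independently of the data, and choose a rectangle $\hat R$ in it that contains $\mathcal B(\hat\omega,\delta)$. Output the projection of $\hat{\mathbf x}_{\hat R}$ onto the Euclidean ball of radius $t$ about the origin. There are three cases.

- If $(I,J)\in\hat R$ and $\|\mathbf x_1\|\le t$, the squared error is at most the sum of $1_R\|\mathbf x_1-\hat{\mathbf x}_R\|^2$ over the cover. That sum has expectation $4\operatorname{tr}\mathbf M$.
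- The case $(I,J)\notin\hat R$ and $\|\mathbf x_1\|\le t$ contributes at most $4t^2P_0$, by (17).
- The case $\|\mathbf x_1\|>t$ contributes at most $4\mathbb E\|\mathbf x_1\|^4/t^2\le12n^2/t^2$.

With $t^2=n/\sqrt{P_0}$, the error for $\mathbf x_1$ is at most $4\operatorname{tr}\mathbf M+16n\sqrt{P_0}$. The same argument applies to $\mathbf x_2$.

Finally, $\Delta\le\sigma^{1/3}(2N)^{2\log_2K}$. Substituting this into (18), using (17) and adding the two errors proves (11). □
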